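\documentclass{article}
\usepackage[a4paper, total={160mm, 247mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathbb{A}}
\newcommand{\ot}{{\leftarrow}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\J}[2]{\mathcal{J}_{#1 \ot #2}}
\newcommand{\V}[2]{\widehat{\mathcal{J}_{#1 \ot #2}}}
\newcommand{\val}[3]{\mathsf{val}_{#1}(#2 \ot #3)}
\newcommand{\trust}[3]{\mathsf{trust}_{#1}(#2 \ot #3)}
\newcommand{\sh}[3]{\mathsf{shared}_{#1}(#2 \ot #3)}
\newcommand{\fact}[4]{\mathsf{fact}^{#1}_{#2}(#3 \ot #4)}

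\begin{document}

\title{An Exact Criterion for Trust in Forwarding Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which trust statements follow from a finite set of trust statements in the modal logic of Voorneveld and Laud. The criterion covers every forwarding network, every order of trust, and every pair of agents connected by the network. We take the logic without its optional hierarchy of agents, and use a separate token for the basic claim of each agent.

The criterion corrects their composition theorem for shared trust and extends it to an equivalence. Two rules, weakening and delegation, are complete if the conclusion has order zero or the trusted agent receives messages from someone. In the remaining case further inferences are valid, and no bound on the number of premises gives complete rules for all networks. Given the order in which agents occur on routes, the criterion can be checked in polynomial time. For threshold policies built with conjunction and disjunction, entailment is coNP-complete.
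\end{abstract}

\section{Introduction}\label{sec:intro}

A party that relies on a network of authorities faces two questions. Is the trust it has declared enough to accept the claims it needs? And does that trust commit it to anything else? Rules for composing trust can answer the first question positively. For the second, the party must know that the rules have missed nothing.

Voorneveld and Laud \cite{VL} define trust inside an intuitionistic modal logic of belief and communication. Trust of order $0$ concerns a basic claim, such as ownership of a key. Trust of order $n+1$ concerns what an agent reports about claims of order $n$: that it has received them, and that their sources are reliable. Since these notions abbreviate formulas, their rules are decided by the logic, which may prove more or less than one expects. The logic is decidable, but the formula for trust of order $n$ grows exponentially with $n$, and a proof search settles only one instance at a time. We describe all the valid inferences directly in terms of the network.

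\subsection{Composing Trust}

The main result on networks in \cite{VL}, Theorem~1 there, concerns trust that is \emph{shared}, meaning both held and reported to the agents further along the network. Let $b$ lie on a route between $a$ and $c$. The theorem combines shared trust of order $i$ of $a$ in $b$ with shared trust of order $j$ of $b$ in $c$, and concludes shared trust of order $n$ of $a$ in $c$. It is printed for $(i,j)=(n,n)$ and for $(i,j)=(n,n+1)$.

Both clauses need attention. In the second the orders have been interchanged: the proof in \cite{VL} establishes the case $(i,j)=(n+1,n)$, which we call \emph{delegation}. The first clause fails in general, as Example~\ref{ex:counter} shows. Our starting point is therefore one sufficient condition, for two premises. We replace it by a necessary and sufficient condition for any finite set of premises.

\subsection{Related Work}

The logic, forwarding networks, orders of trust and the delegation rule are all due to Voorneveld and Laud, who build on Liau's logic of belief and information \cite{Liau}. They prove soundness for Kripke models and decidability, but give no converse to their composition theorem. Two companion papers, which we know from their description in \cite[Section~1.6]{VL}, treat proof search for a family of modal logics and modalities with built-in thresholds.

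Levels of trust already occur in Maurer's calculus for public key infrastructures \cite{Maurer}, later extended by Marchesini and Smith \cite{MS}. There, trust of level $i+1$ and a recommendation of level $i$ yield trust of level $i$. This has the shape of delegation, but it is postulated as part of the calculus. Halpern and van der Meyden \cite{SDSI,SPKI} ask a question like ours for SDSI and SPKI, and prove completeness results for certificate reduction relative to a logic. Their certificates express naming and authorization, whereas the statements below are nested modal implications.

The use of independent certification paths to tolerate failures is due to Reiter and Stubblebine \cite{RS}. To exclude rules with few premises we exhibit a set closed under all such rules, a method familiar from database dependencies \cite{CFP}.

\subsection{Contributions and Paper Outline}

Throughout, there is no hierarchy of agents, and trust is asserted and reported only along routes of the network. For the negative results, the basic claims of the agents are distinct tokens.

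Our main contribution is the criterion of Theorem~\ref{thm:main}. It applies to any finite mixture of held and reported trust. Suppose that $n=0$, or that the agent to be trusted receives messages from someone. Then trust of order $n$ is provable exactly when there is a chain of assumptions, following a route, whose last order is at least $n$ and whose other orders are at least $n+1$. In the remaining case the criterion consists of at most one closure computation per agent. When the criterion fails, we construct a countermodel whose number of worlds is linear in $n$ and in the number of agents, whatever the orders of the assumptions.

For shared trust this gives completeness of two rules in the first case (Theorem~\ref{thm:shared}), and shows that no bound on the number of premises suffices in the second (Proposition~\ref{prop:arity}). It also gives the exact form of the two-premise theorem (Corollary~\ref{cor:two}). We then give a variant of the definition of trust for which both printed clauses of \cite[Theorem~1]{VL} are true, and together with weakening are complete (Theorem~\ref{thm:uniform}). Finally, we extend the criterion to threshold policies (Theorem~\ref{thm:policy}).

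Sections~\ref{sec:modal} and~\ref{sec:forward} recall the logic and the networks. We construct proofs in Section~\ref{sec:derive} and countermodels in Section~\ref{sec:model}, and combine them in Section~\ref{sec:complete}. Examples and thresholds follow in Sections~\ref{sec:examples} and~\ref{sec:threshold}, and closing remarks in Section~\ref{sec:conclusions}.

\section{Modal Reasoning}\label{sec:modal}

Fix a finite set $\Ag$ of agents. Formulas are built from tokens, $\top$ and $\bot$ using $\wedge$, $\vee$, $\Rightarrow$ and three kinds of modality. We read $\B_aA$ as ``$a$ believes $A$'', $\I_{a\ot b}A$ as ``what $b$ has told $a$ implies $A$'', and $\Box A$ as ``$A$ is public''. The logic is intuitionistic propositional logic extended as in Figure~\ref{fig:axioms}. This is the system of \cite{VL} without the optional hierarchy. For a finite set $\Gamma$, we write $\Gamma\vdash A$ for $\vdash\bigwedge\Gamma\Rightarrow A$.

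\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|l|}
\hline
Axiom & Name\\
\hline
$\vdash \M A\Rightarrow\M(A\Rightarrow B)\Rightarrow\M B$ & Axiom K\\
If $\vdash A$ then $\vdash\M A$ & Necessity\\
\hline
$\vdash\B_aA\Rightarrow\B_a\B_aA$ & Self awareness\\
$\vdash\I_{a\ot b}A\Rightarrow\B_a\I_{a\ot b}A$ & Recipient awareness\\
$\vdash\I_{a\ot b}A\Rightarrow\I_{a\ot b}\B_bA$ & Intent of claim\\
\hline
$\vdash\Box A\Rightarrow\M\Box A$ & Public awareness\\
$\vdash\Box A\Rightarrow A$ & Public verifiability\\
\hline
\end{tabular}
\end{center}
\caption{The axioms of \cite{VL}, where $\M$ is any modality.}\label{fig:axioms}
\end{figure}

Classical countermodels will be enough. A \emph{model} consists of a set $W$ of worlds, a valuation of the tokens at each world, and a relation $R_\M$ on $W$ for each modality, such that $R_\Box=W^2$ and
\[
R_{\B_a};R_{\B_a}\subseteq R_{\B_a},\qquad
R_{\B_a};R_{\I_{a\ot b}}\subseteq R_{\I_{a\ot b}},\qquad
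R_{\I_{a\ot b}};R_{\B_b}\subseteq R_{\I_{a\ot b}}.
\]
Here composition is written from left to right. The connectives are read classically, and $w\models\M A$ if $A$ holds at all $R_\M$-successors of $w$. Each axiom holds at every world, and the rules preserve this. So if $\Gamma\vdash A$, every world satisfying $\Gamma$ satisfies $A$.

\section{Forwarding Networks}\label{sec:forward}

\begin{definition}[\cite{VL}]
A \emph{forwarding network} is a set $S$ of non-empty lists of agents, none containing a repetition, with two closure properties:
\begin{enumerate}
\item Every non-empty contiguous segment of a member of $S$ belongs to $S$.
\item If $(\alpha,a,\beta,b,\gamma)$ and $(a,\beta',b)$ belong to $S$, so does $(\alpha,a,\beta',b,\gamma)$.
\end{enumerate}
\end{definition}

The shortest paths of a directed graph form a forwarding network, and so do all the paths of an acyclic graph \cite{VL}. We fix a network $S$.

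An \emph{$(a,b)$-route} is a member $(a,\gamma,b)$ of $S$; messages travel along it from $b$ to $a$. Its \emph{steps} are its pairs $(x,y)$ of consecutive entries, read starting from $a$. We say that $a$ \emph{hears} $b$ if an $(a,b)$-route exists. No agent hears itself. An agent that hears nobody is \emph{deaf}. A deaf agent can occur in a route only as its last entry.

Write $b<_ac$ if some route starting with $a$ contains $b$ strictly before $c$. We allow $b=a$, so $a<_ac$ says that $a$ hears $c$. For $b\neq a$, the relation $b<_ac$ is denoted $\N_S(a,b,c)$ in \cite{VL}. We write $b\leq_ac$ if $b<_ac$ or $b=c$. Note that $b<_ac$ implies that $b$ hears $c$, that $a\leq_ab$, and that $c\neq a$. The following is proved in the appendix.

\begin{lemma}\label{lem:order}
The relations $<_a$ have these properties:
\begin{enumerate}
\item If $\N_S(a,b,c)$, then any $(a,b)$-route and any $(b,c)$-route, joined at $b$, form an $(a,c)$-route.
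\item $<_a$ is a strict partial order, and $b<_ac<_ad$ implies $\N_S(b,c,d)$.
\item Given a $(b,c)$-route, we have $b<_ac$ if and only if $x<_ay$ for each of its steps $(x,y)$.
\item If $s<_az$ and $x<_sy\leq_sz$, then $x<_ay$.
\end{enumerate}
\end{lemma}

\subsection{Forwarding Modality}

Forwarding over all routes, and its validity, are expressed by
\begin{align*}
\J abA&:=\bigwedge\{\I_{x_0\ot x_1}\cdots\I_{x_{l-1}\ot x_l}A\mid(x_0,\dots,x_l)\text{ is an $(a,b)$-route}\},\\
\V abA&:=\J abA\Rightarrow A.
\end{align*}

\begin{lemma}[{\cite[Lemmas 6 and 7]{VL}}]\label{lem:J}
The operator $\J ab$ satisfies axiom K and necessity, and $\vdash\J abA\Rightarrow\B_a\J abA$. If $\N_S(a,b,c)$, then $\vdash\J acA\Rightarrow\J ab\J bcA$.
\end{lemma}

If $a$ does not hear $b$, then $\J abA=\top$ and $\V abA$ is equivalent to $A$.

\subsection{Orders of Trust}

A predicate $\tP$ assigns a basic claim $\tP(a)$ to each agent. \emph{Unless stated otherwise, the formulas $\tP(a)$ are pairwise distinct tokens.} Provability is preserved by substitution, so the inferences valid for this predicate are exactly those valid for all predicates. We omit $\tP$ from the notation. The \emph{claims}, validity and trust of order $n$ are defined in \cite{VL} by
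\[
\C^0_a:=\{\tP(a)\},\qquad
\C^{n+1}_a:=\{\V abA,\ \J abA\mid b\in\Ag,\ A\in\C^n_b\},
\]
\[
\val nab:=\bigwedge\{\V abA\mid A\in\C^n_b\},\qquad
\trust nab:=\B_a\val nab.
\]
We identify provably equivalent claims. Since $b$ ranges over all agents in the definition of $\C^{n+1}_a$,
\begin{equation}\label{eq:incl}
\C^n_b\subseteq\C^{n+1}_a\ \text{ if $a$ does not hear $b$},\qquad\text{and in particular}\qquad\C^n_a\subseteq\C^{n+1}_a.
\end{equation}

We need one notation for trust that an agent holds and trust that has been reported to it.

\begin{definition}
Let $\K_{a,b}$ be $\B_a$ if $b=a$, and $\J ab$ otherwise. For $b<_ac$, define the \emph{fact}
\[
\fact akbc:=\K_{a,b}\val kbc.
\]
We call $a$ its \emph{observer}, and regard a fact as given by the data $a,b,c,k$. If $b$ hears $c$, define the \emph{shared statement}
\[
\sh kbc:=\bigwedge\{\fact akbc\mid a\in\Ag,\ b<_ac\}.
\]
\end{definition}

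So $\sh kbc$ consists of $\trust kbc$ and the reports $\J ab\val kbc$ for all $a$ with $\N_S(a,b,c)$. This is sharing as used in the proof of \cite[Theorem~1]{VL}. The definition printed before that theorem names the trusted agent as the sender of the report, which we take to be a misprint.

\begin{example}[Equal orders do not compose]\label{ex:counter}
Let $S$ consist of the segments of $(a,b,c)$, and let $W=\{r,u,t\}$. Put $R_{\B_a}=\{(r,u)\}$, leave the other belief relations empty, and let every interaction relation be $W\times\{t\}$. Make $\tP(c)$ false at $u$, and make tokens true in all other cases. Then $r$ satisfies $\sh0ab$, and it satisfies $\sh kbc$ for every $k$. But $u\models\J ac\tP(c)$, so $r\not\models\trust0ac$.

This refutes both printed clauses of \cite[Theorem~1]{VL}. The first rests on \cite[Lemma~9(3)]{VL}, whose proof applies $\val nab$ to a member of $\C^n_c$. Such a claim need not belong to $\C^n_b$.
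\end{example}

\section{Deriving Trust}\label{sec:derive}

Fix a finite set $\Gamma$ of facts and an observer $a$.

\begin{definition}
A \emph{link} of $a$ is a triple $(b,c,k)$ with $\fact akbc\in\Gamma$. A \emph{chain} of $a$ from $s$ to $z$ is a sequence of links $(b_0,b_1,k_1),\dots,(b_{l-1},b_l,k_l)$ of $a$ with $l\geq1$, $b_0=s$ and $b_l=z$. It is an \emph{$n$-chain} if $k_l\geq n$ and $k_i\geq n+1$ for all $i<l$.
\end{definition}

Chains will not be the whole story. By~\eqref{eq:incl}, the claims of a deaf agent include all the lower-order claims of all agents, and different claims may be accepted through different intermediaries. We therefore follow one set $\C^m_d$ at a time, and collect the agents who accept its members from $z$.

\begin{definition}\label{def:open}
A \emph{topic} is a pair $(d,m)\in\Ag\times\mathbb N$ such that $m=0$ or $d$ is not deaf. A triple $(b,c,k)$ with $b<_ac$ is \emph{open} for this topic and a set $G\subseteq\Ag$ if $c\in G$ and one of the following holds:
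\begin{itemize}
\item[(O1)] $k\geq m+2$.
\item[(O2)] $k=m+1$, and either $c$ does not hear $d$, or both $c<_ad$ and $d\in G$.
\item[(O3)] $k=m$ and $c=d$.
\end{itemize}
We define $G_a(z,d,m)$ as the least set $G$ that contains $z$, and contains $b$ whenever some link $(b,c,k)$ of $a$ is open for $(d,m)$ and $G$.
\end{definition}

Openness is monotone in $G$, so this set is obtained from $\{z\}$ by adding one agent at a time. Each member $b$ satisfies $b\leq_az$.

\begin{lemma}\label{lem:chains}
Let $s<_az$.
\begin{enumerate}
\item If $(z,n)$ is a topic, then $s\in G_a(z,z,n)$ if and only if $a$ has an $n$-chain from $s$ to $z$.
\item If $z$ is deaf, $n\geq1$, and $a$ has an $n$-chain from $s$ to $z$, then $s\in G_a(z,d,n-1)$ for every topic $(d,n-1)$.
\item If $n\geq1$, then $(s,n-1)$ is a topic. If moreover $s\in G_a(z,s,n-1)$, then $a$ has a chain from $s$ to $z$ with all orders at least $n$.
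\end{enumerate}
\end{lemma}
\begin{proof}
(1) Every $c$ in the set under construction has $c=z$ or $c<_az$, so the side condition of (O2) is automatic. A link into such a $c$ is thus open exactly when $k\geq n+1$, or $k=n$ and $c=z$.

(2) As $z$ hears nobody, the last link is open by (O1) or (O2). The earlier links become open in turn by (O1).

(3) The agent $s$ hears $z$, so it is not deaf. Starting from $s$, follow the links by which agents were added. This gives a chain to $z$. None of its links ends in $s$, so none was open by (O3).
\end{proof}

\begin{lemma}\label{lem:sound}
Let $(d,m)$ be a topic such that $z$ does not hear $d$. If $s<_az$ and $s\in G_a(z,d,m)$, then $\Gamma\vdash\K_{a,s}\V szA$ for every $A\in\C^m_d$.
\end{lemma}
\begin{proof}
We reason from the position of $s$. Let $\M_s$ be the empty prefix, and let $\M_b:=\J sb$ for $s<_ab$. Put
\[
\Delta:=\{\M_b\val kbc\mid(b,c,k)\text{ is a link of $a$ and }s\leq_ab\}.
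\]
Then $\Gamma\vdash\K_{a,s}D$ for each $D\in\Delta$. This is immediate if $b=s$. Otherwise it follows from Lemma~\ref{lem:J}, using its implication for $\B_a$ if $s=a$, and $\N_S(a,s,b)$ if $s\neq a$. By axiom K and necessity, it remains to prove $\Delta,\M_zA\vdash A$.

By Lemmas~\ref{lem:order}(2) and~\ref{lem:J}, for every formula $X$,
\begin{equation}\label{eq:split}
\vdash\M_cX\Rightarrow\M_b\J bcX\qquad\text{if }s\leq_ab<_ac.
\end{equation}
Applying axiom K, each link $(b,c,k)$ with $s\leq_ab$ gives
\begin{equation}\label{eq:move}
\Delta\vdash\M_cX\Rightarrow\M_bX\qquad\text{for all }X\in\C^k_c.
\end{equation}

Assume $\Delta$ and $\M_zA$. We derive $\M_bA$ for each $b\in G_a(z,d,m)$ with $s\leq_ab$, by induction on the stage at which $b$ was added. The case $b=z$ is an assumption. Let $b$ be added by the link $(b,c,k)$, so that we already have $\M_cA$. In case (O3) we have $A\in\C^k_c$, and~\eqref{eq:move} applies. In the other two cases we find an agent $e$ such that $A\in\C^{k-1}_e$ and $\M_c\J ceA$ is derivable.
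\begin{itemize}
\item In case (O1), take $e=z$. By~\eqref{eq:incl}, $A\in\C^{m+1}_z\subseteq\C^{k-1}_z$. If $c=z$, then $\J czA=\top$. Otherwise $c<_az$, and we apply~\eqref{eq:split} to $\M_zA$.
\item In case (O2), take $e=d$. If $c$ does not hear $d$, then $\J cdA=\top$. Otherwise $c<_ad$ and $d$ was already in the set, and we apply~\eqref{eq:split} to $\M_dA$.
\end{itemize}
Since $A$ implies $\V ceA$, we also have $\M_c\V ceA$. Both $\J ceA$ and $\V ceA$ belong to $\C^k_c$. So~\eqref{eq:move} gives $\M_b\J ceA$ and $\M_b\V ceA$, and hence $\M_bA$. Taking $b=s$ finishes the proof.
\end{proof}

\section{Kripke Countermodels}\label{sec:model}

In this section we fix an observer $a$, a topic $(d,m)$, and an arbitrary set $G\subseteq\Ag$. We build a model in which a test claim from $\C^m_d$ is accepted inside $G$ and rejected outside it.

Two worlds $t$ and $u$ represent these two opinions. They must differ on the test claim, but agree on enough other claims to satisfy every link that is not open. We achieve this by attaching a path to $u$, with a false token at its end, which claims of order below $m$ cannot reach. A third world $o$ takes care of routes that do not follow $<_a$.

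\subsection{The Construction}

Call a pair $(x,y)$ of agents a \emph{$d$-step} if $x=d$. Put $e_0:=d$. For $j=1,\dots,m$, choose an agent $e_j$ and a sequence of steps $\pi_j$ as follows:
\begin{itemize}
\item If $e_{j-1}$ is deaf, let $e_j:=d$ and let $\pi_j$ be empty.
\item Otherwise, let $e_j$ be $<_{e_{j-1}}$-maximal among the agents that $e_{j-1}$ hears. Let $\pi_j$ list the steps of an $(e_{j-1},e_j)$-route with as few $d$-steps as possible.
\end{itemize}
Write $\pi_1\cdots\pi_m=\sigma_1\cdots\sigma_L$, and let $L_j$ be the length of $\pi_1\cdots\pi_j$. So $L_0=0$ and $L_m=L\leq m(|\Ag|-1)$. If $m\geq1$, then $d$ is not deaf. In that case $\sigma_1$ is a $d$-step, and no two consecutive $e_j$ are deaf.

Put $A_m:=\tP(e_m)$. For $j=m,\dots,1$, put $A_{j-1}:=A_j$ if $e_{j-1}$ is deaf, and $A_{j-1}:=\J{e_{j-1}}{e_j}A_j$ otherwise. Using~\eqref{eq:incl}, we have $A_j\in\C^{m-j}_{e_j}$. The test claim is $A_0\in\C^m_d$.

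The worlds are $r,t,o,v_0,\dots,v_L$, and we write $u$ for $v_0$. The token $\tP(e_m)$ is false at $v_L$, and tokens are true in all other cases. A pair in $R_{\I_{x\ot y}}$ is called a \emph{transition} with \emph{label} $(x,y)$. The transitions are exactly the following:
\begin{itemize}
\item[(M1)] With a label $(x,y)$ such that $x<_ay$, both $t$ and $u$ go to $t$. They also go to $u$ if $y\notin G$.
\item[(M2)] With any other label, both $t$ and $u$ go to each of $t,u,o$.
\item[(M3)] With every label, $o$ goes to each of $t,u,o$.
\item[(M4)] For $1\leq i\leq L$, the world $v_{i-1}$ goes to $v_i$ with label $\sigma_i$.
\item[(M5)] For $1\leq i\leq L$, the world $v_i$ goes to itself with every label that is not a $d$-step.
\item[(M6)] With each label $(a,y)$, the root $r$ has the same successors as $w_0$, where $w_0:=t$ if $a\in G$, and $w_0:=u$ otherwise.
\end{itemize}
Finally $R_{\B_a}:=\{(r,w_0)\}$, the other belief relations are empty, and $R_\Box$ is universal. No belief or interaction relation enters $r$, so the first and third inclusions required of a model are vacuous. The second holds by (M6).

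A \emph{run along} a route is a sequence of consecutive transitions whose labels are the steps of the route. Thus $w\models\J xyX$ if and only if $X$ holds at the end of every run from $w$ along an $(x,y)$-route. If one such run returns to $w$, then $w\models\V xyX$ for every formula $X$.

\subsection{Separating the Orders}

\begin{lemma}\label{lem:low}
If $k<m$, then every claim in $\C^k_x$, for any agent $x$, holds at $t$, $u$ and $o$.
\end{lemma}
\begin{proof}
We have $m\geq1$, and by~\eqref{eq:incl} we may take $k=m-1$. Give the worlds other than $r$ a height, by $h(t)=h(o)=0$ and $h(v_i)=i$. A transition between them either preserves height, or raises it from $i-1$ to $i$ and has label $\sigma_i$.

For $0\leq j<m$, call a pair $(w,x)$ of such a world and an agent \emph{$j$-early} if
\begin{itemize}
\item $h(w)\leq L_j$, and
\item if $e_j$ is deaf and $h(w)=L_j$, then $x=e_j$.
\end{itemize}
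We prove by downward induction on $j$ that $w$ satisfies all of $\C^{m-1-j}_x$ whenever $(w,x)$ is $j$-early. The case $j=0$ gives the lemma, since $e_0$ is not deaf.

Let $j=m-1$, and suppose $w\not\models\tP(x)$. Then $h(w)=L_m$, so $L_{m-1}=L_m$ and $e_{m-1}$ is deaf. Hence $x=e_{m-1}$. As the tokens are distinct, also $x=e_m=d$. This is impossible, because $d$ is not deaf.

Let $j<m-1$. A claim in $\C^{m-1-j}_x$ has the form $\V xyX$ or $\J xyX$, with $X\in\C^{m-2-j}_y$. The pair $(w,y)$ is $(j+1)$-early: if $e_{j+1}$ is deaf, then $e_j$ is not, and so $h(w)\leq L_j<L_{j+1}$. Therefore $w\models X$, and so $w\models\V xyX$.

For $\J xyX$, consider a run from $w$ to $w'$ along an $(x,y)$-route. It suffices to show that $(w',y)$ is $(j+1)$-early.
\begin{itemize}
\item Suppose $e_j$ is deaf. Then $j\geq1$ and $e_{j-1}$ is not deaf, so the step $\sigma_{L_j}$ ends in $e_j$. Since $x$ hears $y$, we have $x\neq e_j$, and so $h(w)<L_j$. A route cannot continue past $e_j$, so the run stops if it reaches height $L_j$. Thus $h(w')\leq L_j=L_{j+1}$. Moreover $e_{j+1}=d$ is not deaf.
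\item Suppose $e_j$ is not deaf. If $h(w')<L_{j+1}$, we are done. Otherwise the run rises through all heights from $L_j$ to $L_{j+1}$, using the steps of $\pi_{j+1}$ in order. So the route contains $e_j$ before $e_{j+1}$. If $y\neq e_{j+1}$, its segment from $e_j$ to $y$ shows $e_{j+1}<_{e_j}y$, contradicting maximality. Hence $y=e_{j+1}$. As routes have no repetitions, the transition reaching height $L_{j+1}$ is the last one, and $h(w')=L_{j+1}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:test}
The claim $A_0$ fails at $u$. It holds at $t$, and at $v_i$ for all $i\geq1$.
\end{lemma}
\begin{proof}
For $m=0$ we have $L=0$, and this is the definition of the valuation. Let $m\geq1$. By (M4) and downward induction, $A_j$ fails at $v_{L_j}$. So $A_0$ fails at $u$.

We have $A_0=\J d{e_1}A_1$. The only $d$-step of a $(d,e_1)$-route is its first step. A run from $t$ along such a route therefore cannot use the transition from $u$ to $v_1$, and ends in $t$, $u$ or $o$. There $A_1$ holds by Lemma~\ref{lem:low}. Hence $t\models A_0$.

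Suppose $A_0$ fails at $v_i$ with $i\geq1$. Then there are consecutive runs, starting from $v_i$, along one $(e_{j-1},e_j)$-route for each $j$ such that $e_{j-1}$ is not deaf. By the choice of the $\pi_j$, together they contain at least as many $d$-steps as $\sigma_1\cdots\sigma_L$. But from $v_i$, a $d$-step can be taken only by the (M4) transitions into $v_{i+1},\dots,v_L$, each at most once. Their labels $\sigma_{i+1},\dots,\sigma_L$ contain fewer $d$-steps, since $\sigma_1$ is one. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:agree}
Let $c\neq d$. Then $t$ and $u$ agree on every formula $\J ceX$, and on every claim in $\C^m_c$.
\end{lemma}
\begin{proof}
The worlds $t$ and $u$ have the same successors under each label $(c,y)$, which proves the first assertion. If $m=0$, the token $\tP(c)$ differs from $\tP(d)$ and holds at both. If $m\geq1$, the remaining claims are $\V ceX$ with $X\in\C^{m-1}_e$. These hold at both worlds, because $X$ does by Lemma~\ref{lem:low}.
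\end{proof}

\subsection{Satisfying the Assumptions}

\begin{lemma}\label{lem:u}
The world $u$ has these properties:
\begin{enumerate}
\item Suppose $x$ hears $y$, and either $y\notin G$ or $x\not<_ay$. Then $u\models\V xyX$ for every formula $X$.
\item If $b<_ac$ and $(b,c,k)$ is not open for $(d,m)$ and $G$, then $u\models\val kbc$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that every label leads from $u$ to $t$ and from $t$ to $t$.

(1) Take an $(x,y)$-route. We give a run along it from $u$ to $u$. If $y\notin G$, go to $t$ on every step but the last, and to $u$ on the last. If $x\not<_ay$, then by Lemma~\ref{lem:order}(3) some step falls under (M2). Go to $t$ on all steps before it. From that step onwards go to $o$, except on the last step of the route, where we go to $u$.

(2) If $c\notin G$, use (1). So let $c\in G$. There is a run from $u$ to $t$ along a $(b,c)$-route. It therefore suffices to show that each claim in $\C^k_c$ true at $t$ is true at $u$. As the triple is not open, there are three cases.
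\begin{itemize}
\item $k<m$. Use Lemma~\ref{lem:low}.
\item $k=m$ and $c\neq d$. Use Lemma~\ref{lem:agree}.
\item $k=m+1$, the agent $c$ hears $d$, and either $d\notin G$ or $c\not<_ad$. In particular $c\neq d$. Let $e\in\Ag$ and $X\in\C^m_e$. By Lemma~\ref{lem:agree}, $t$ and $u$ agree on $\J ceX$. If $e\neq d$, they also agree on $X$, and hence on $\V ceX$. If $e=d$, then $u\models\V ceX$ by (1).\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:root}
For every formula $X$, the root has these properties:
\begin{enumerate}
\item If $a'\neq a$, then $r\models\K_{a',b}X$ for all $b$.
\item Suppose $b<_ac$, and either $b\in G$ or $u\models\V bcX$. Then $r\models\K_{a,b}\V bcX$.
\item If $s<_az$, $s\notin G$ and $z\in G$, then $r\not\models\K_{a,s}\V szA_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The root has no successors for $\B_{a'}$ or for any $\I_{a'\ot y}$.

For the other parts, put $W_a:=\{w_0\}$. For $b\neq a$, let $W_b$ be the set of endpoints of runs from $w_0$ along $(a,b)$-routes. By construction, $r\models\K_{a,b}Y$ if and only if $Y$ holds throughout $W_b$.

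(2) All steps $(x,y)$ of an $(a,b)$-route satisfy $x<_ay$, so $o\notin W_b$. We check $\V bcX$ at the other possible members. The world $t$ has a run to itself along every route. If $u\in W_b$, then $b\notin G$ by (M1) or by the choice of $w_0$, so the hypothesis applies. If $v_i\in W_b$ with $i\geq1$, then the run used the $d$-step $\sigma_1$, and so $d<_ab$. Every entry $x$ of a $(b,c)$-route satisfies $b\leq_ax$ by Lemma~\ref{lem:order}, and thus differs from $d$. So (M5) gives a run along this route from $v_i$ to itself.

(3) We have $u\in W_s$. Indeed, if $s=a$ then $w_0=u$. Otherwise follow an $(a,s)$-route, going to $t$ on every step but the last, and to $u$ on the last.

Now consider a run from $u$ along an $(s,z)$-route. It avoids $o$ by Lemma~\ref{lem:order}(3), and it cannot end in $u$ because $z\in G$. By Lemma~\ref{lem:test}, $u\models\J szA_0$ and $u\not\models A_0$.
\end{proof}

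\section{Completeness}\label{sec:complete}

The two constructions match.

\begin{theorem}\label{thm:main}
Let $S$ be a forwarding network, let the $\tP(x)$ be distinct tokens, and let $\Gamma$ be a finite set of facts. Suppose $s<_az$.
\begin{enumerate}
\item If $n=0$ or $z$ is not deaf, then $\Gamma\vdash\fact ansz$ if and only if $a$ has an $n$-chain from $s$ to $z$.
\item If $n\geq1$ and $z$ is deaf, then $\Gamma\vdash\fact ansz$ if and only if $s\in G_a(z,d,n-1)$ for every topic $(d,n-1)$.
\end{enumerate}
When the condition fails, the sequent has a countermodel with at most $n(|\Ag|-1)+4$ worlds.
\end{theorem}
\begin{proof}
In case 1, call $(z,n)$ the only \emph{relevant} topic. In case 2, call all topics $(d,n-1)$ relevant. By Lemma~\ref{lem:chains}(1), the condition says in both cases that $s\in G_a(z,d,m)$ for every relevant $(d,m)$. For a relevant topic, $z$ does not hear $d$, and $\C^m_d\subseteq\C^n_z$.

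Suppose the condition holds. We need $\Gamma\vdash\K_{a,s}\V szA$ for each $A\in\C^n_z$. In case 1 this is Lemma~\ref{lem:sound}. For case 2, note that a deaf agent $x$ has
\[
\C^{j+1}_x=\{\top\}\cup\bigcup_{d\in\Ag}\C^j_d.
\]
Unfold this repeatedly and use~\eqref{eq:incl}. Each $A\in\C^n_z$ is then $\top$, or belongs to $\C^{n-1}_d$ for some $d$ that is not deaf, or is a token $\tP(d)$. The first kind is trivial, and Lemma~\ref{lem:sound} covers the second. It also covers the third once we know that $s\in G_a(z,d,0)$. For $n=1$ this is the hypothesis. For $n\geq2$, Lemma~\ref{lem:chains}(3) gives a chain from $s$ to $z$ with all orders at least $2$, and its links become open for $(d,0)$ in turn by (O1).

Conversely, suppose $s\notin G:=G_a(z,d,m)$ for a relevant topic. Take the model of Section~\ref{sec:model}. By Lemma~\ref{lem:root}(1), its root satisfies all facts with an observer other than $a$. Let $(b,c,k)$ be a link of $a$. Either $b\in G$, or the link is not open and $u\models\val kbc$ by Lemma~\ref{lem:u}(2). In both cases Lemma~\ref{lem:root}(2) gives $r\models\fact akbc$. So $r$ satisfies $\Gamma$. Since $A_0\in\C^m_d\subseteq\C^n_z$, Lemma~\ref{lem:root}(3) gives $r\not\models\fact ansz$. The model has $L+4$ worlds, and $L\leq n(|\Ag|-1)$.
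\end{proof}

Combining the theorem with Lemma~\ref{lem:chains} gives two bounds that apply to every $z$.

\begin{corollary}\label{cor:bounds}
For $\Gamma\vdash\fact ansz$, it is sufficient that $a$ has an $n$-chain from $s$ to $z$. It is necessary that $a$ has a chain from $s$ to $z$ with all orders at least $n$.
\end{corollary}

\begin{corollary}\label{cor:poly}
Given the relations $<_x$ for $x\in\Ag$, and with orders written in binary, one can decide in polynomial time whether a finite set of facts proves a fact.
\end{corollary}
\begin{proof}
There are at most $|\Ag|$ relevant topics. Each set $G_a(z,d,m)$ is found in at most $|\Ag|$ passes through the links.
\end{proof}

The relations $<_x$ are easy to obtain even when there are exponentially many routes. For the shortest paths of a graph with distance $\delta$, we have $b<_ac$ exactly when $b\neq c$ and $\delta(a,b)+\delta(b,c)=\delta(a,c)<\infty$. For all paths of an acyclic graph, they are determined by reachability.

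\subsection{Shared Trust}

Let $H$ be a finite set of shared statements, and let $\Gamma$ consist of the facts they comprise. The links of $a$ are then the triples $(b,c,k)$ with $\sh kbc\in H$ and $b<_ac$.

\begin{figure}[ht]
\[
\frac{\sh{n+1}ab}{\sh nab}\ (\text{Weakening})
\]
\[
\frac{\sh{n+1}ab\qquad\sh nbc\qquad\N_S(a,b,c)}{\sh nac}\ (\text{Delegation})
\]
\caption{Rules for shared trust}\label{fig:rules}
\end{figure}

\begin{theorem}\label{thm:shared}
Suppose $s$ hears $z$. The following are equivalent:
\begin{enumerate}
\item $H\vdash\sh nsz$.
\item $H\vdash\trust nsz$.
\item The condition of Theorem~\ref{thm:main} holds for the observer $s$.
\end{enumerate}
The rules of Figure~\ref{fig:rules} are sound in every network. If $n=0$ or $z$ is not deaf, the three statements hold if and only if these rules derive $\sh nsz$ from $H$.
\end{theorem}
\begin{proof}
The formula $\trust nsz=\fact snsz$ is a conjunct of $\sh nsz$. So (1) implies (2), and (2) is equivalent to (3) by Theorem~\ref{thm:main}.

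Assume (3), and let $s<_az$. All agents involved in the construction of $G_s(z,d,m)$ are $\leq_sz$. By Lemma~\ref{lem:order}(4), each link used is also a link of $a$, and each inequality $c<_sd$ used in (O2) gives $c<_ad$. Hence $G_s(z,d,m)\subseteq G_a(z,d,m)$ for every topic. So the condition holds for $a$, and $H\vdash\fact ansz$. This proves (1).

The premises of either rule form an $n$-chain of $a$. Soundness follows from Corollary~\ref{cor:bounds} and the equivalence of (1) and (2).

Finally, let $n=0$ or let $z$ not be deaf, and assume (3). There is an $n$-chain through agents $s=b_0<_s\dots<_sb_l=z$. Weaken its last statement to order $n$, and the others to order $n+1$. By Lemma~\ref{lem:order}(2), $\N_S(b_{i-1},b_i,z)$ holds for $1\leq i<l$. Delegation then gives $\sh n{b_{i-1}}z$ for $i=l-1,\dots,1$.
\end{proof}

We can now list all valid instances of the two-premise inference considered in \cite[Theorem~1]{VL}.

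\begin{corollary}\label{cor:two}
Let $\N_S(a,b,c)$. Then $\sh iab,\ \sh jbc\vdash\sh nac$ if and only if $j\geq n$ and one of the following holds:
\begin{itemize}
\item $i\geq n+1$.
\item $i=n=1$, the agent $c$ is deaf, and $b$ hears only $c$.
\item $i=n\geq2$, and every agent that $b$ hears is deaf.
\end{itemize}
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:shared}. By Corollary~\ref{cor:bounds}, only the case $i=n\leq j$ is in question. Here there is no $n$-chain, so the inference requires that $n\geq1$ and $c$ is deaf. Assume this, and take a topic $(d,n-1)$. The link $(b,c,j)$ is open. The set $G_a(c,d,n-1)$ lies within $\{a,b,c\}$, so $(a,b,n)$ becomes open exactly when $b$ does not hear $d$, or $d=c$. For $n=1$ this is required of all agents $d$. For $n\geq2$ it is required of those that are not deaf.
\end{proof}

\subsection{Uniform Trust}

Equal orders do compose if the set of trusted claims is made independent of the speaker. Put $\D^n:=\bigcup_{d\in\Ag}\C^n_d$, so that $\D^n\subseteq\D^{n+1}$. Define \emph{uniform} validity, facts and shared statements by replacing $\C^n_b$ with $\D^n$ in $\val nab$. This asks more of the trusting agent, who at order $0$ must already accept the basic claim of anyone from $b$.

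\begin{theorem}\label{thm:uniform}
Let $s<_az$. A finite set of uniform facts proves the uniform version of $\fact ansz$ if and only if $a$ has a chain from $s$ to $z$ with all orders at least $n$.

For uniform shared statements, both printed clauses of \cite[Theorem~1]{VL} hold. The first clause and weakening are complete in every forwarding network.
\end{theorem}
\begin{proof}
With uniform validities in the proof of Lemma~\ref{lem:sound}, implication~\eqref{eq:move} holds for all $X\in\D^k$. Applying it along the chain gives $\Delta,\M_zA\vdash A$ for each $A\in\D^n$. This proves sufficiency.

For necessity, let $G$ consist of $z$ and the agents with such a chain to $z$, and suppose $s\notin G$. Build the model for $G$ and the topic $(s,n)$. Consider a link $(b,c,k)$ with $b\notin G$, and let $X\in\D^k$. If $c\notin G$, then $u\models\V bcX$ by Lemma~\ref{lem:u}(1). If $c\in G$, then $k<n$, and the same follows from Lemma~\ref{lem:low}. By Lemma~\ref{lem:root}, the root satisfies the assumptions. It refutes the conclusion, because $A_0\in\D^n$.

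Now let $\N_S(a,b,c)$. Any observer $x$ with $a<_xc$ has $a<_xb<_xc$, by Lemma~\ref{lem:order}(4). So the premises of either clause give $x$ a chain from $a$ to $c$ with orders at least $n$, and both clauses hold. Conversely, a provable uniform shared statement from $s$ to $z$ yields a chain for the observer $s$. Weaken all its orders to $n$, and compose from the far end as in Theorem~\ref{thm:shared}.
\end{proof}

\section{Examples from Public Key Infrastructures}\label{sec:examples}

We return to the original definition of trust, and write $a\xleftarrow{k}b$ for the assumption $\sh kab$. In the first two examples, taken from \cite{VL}, the displayed agents form a route.

\paragraph{Bridge certification authority}
Two users are connected through their certification authorities (CAs) and a bridge:
\[
a\xleftarrow{\ 1\ }\mathrm{CA}_a\xleftarrow{\ 1\ }\mathrm{BCA}\xleftarrow{\ 1\ }\mathrm{CA}_b\xleftarrow{\ 0\ }b.
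\]
This is a $0$-chain, so $\sh0ab$ follows, as stated in \cite{VL}. There is no $1$-chain from $a$ to $\mathrm{CA}_b$, so $\trust1a{\mathrm{CA}_b}$ does not follow. The user accepts the key without being committed to trust the remote authority as an authority.

\paragraph{Domain trusted list}
Consider
\[
a\xleftarrow{\ k\ }\mathrm{TL}\xleftarrow{\ 1\ }\mathrm{CA}_b\xleftarrow{\ 0\ }b.
\]
Then $\trust1a{\mathrm{CA}_b}$ is provable exactly when $k\geq2$, whereas $\trust0ab$ is provable exactly when $k\geq1$. More generally, a $0$-chain may contain any number of links of order $1$. Orders of trust therefore cannot be used to set an arbitrary limit on the length of a certificate chain.

\paragraph{Authorities with different clients}
Let $q\geq2$. Take agents $a,z,c_1,\dots,c_q,d_1,\dots,d_q$. Let $S_q$ consist of all paths in the acyclic graph with steps $(a,c_i)$ and $(c_i,z)$ for all $i$, and $(c_i,d_j)$ for $i\neq j$. Let $H_q$ consist of the $2q$ assumptions
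\[
a\xleftarrow{\ 1\ }c_i\xleftarrow{\ 1\ }z\qquad(1\leq i\leq q).
\]
This example shows that the second case of Theorem~\ref{thm:main} cannot be captured by adding a few rules to Figure~\ref{fig:rules}. By a \emph{sound rule} we mean any provable entailment from shared statements to a shared statement. It may depend on the network.

\begin{proposition}\label{prop:arity}
Over $S_q$ we have $H_q\vdash\sh1az$. This conclusion cannot be derived from $H_q$ by sound rules with fewer than $2q$ premises each.
\end{proposition}
\begin{proof}
The agent $z$ is deaf, so we examine the topics $(d,0)$. Every link $(c_i,z,1)$ is open by (O2). If $d=d_j$, then $(a,c_j,1)$ becomes open, since $c_j$ does not hear $d_j$. For any other $d$, the link $(a,c_1,1)$ becomes open, since either $d=z$ or $c_1$ does not hear $d$. So Theorem~\ref{thm:shared} gives the entailment.

Let $H^+$ consist of $H_q$, the order $0$ versions of its members, and $\sh0az$. By Corollary~\ref{cor:bounds}, the only shared statement outside $H^+$ that $H^+$ can prove is $\sh1az$. Suppose that a subset $H\subseteq H^+$ proves it. Then for each $j$, the set $G_a(z,d_j,0)$ computed from $H$ contains $a$. No link mentions $d_j$, so $d_j$ is outside this set and no link of order $0$ is open. A link $(a,c_i,1)$ can be open only for $i=j$. Hence $H$ contains both $\sh1a{c_j}$ and $\sh1{c_j}z$. As $j$ was arbitrary, $H_q\subseteq H$.

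So $H^+$ is closed under all sound rules with fewer than $2q$ premises, and it omits $\sh1az$.
\end{proof}

\section{Threshold Trust}\label{sec:threshold}

An agent may know that enough authorities are reliable without knowing which ones. As in \cite{VL}, we express this by disjunction. A \emph{policy} is an expression built from facts using $\wedge$ and $\vee$. A set $\Gamma$ of facts \emph{meets} a policy if the policy evaluates to true when exactly the members of $\Gamma$ are set to true. For finite $\Gamma$, let $\overline\Gamma$ be the set of facts provable from it, as described by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:policy}
Let $\Phi$ and $\Psi$ be policies. Then $\Phi\vdash\Psi$ if and only if, for every set $\Gamma$ of facts occurring in $\Phi$ that meets $\Phi$, the set $\overline\Gamma$ meets $\Psi$.

With input as in Corollary~\ref{cor:poly}, deciding $\Phi\vdash\Psi$ is coNP-complete. It remains so if all orders are at most $1$ and $\Psi$ is a single trust statement.
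\end{theorem}
\begin{proof}
By distributivity, $\Phi$ is equivalent to the disjunction of the formulas $\bigwedge\Gamma$ over the stated sets $\Gamma$. So we must show that $\Gamma\vdash\Psi$ if and only if $\overline\Gamma$ meets $\Psi$. The implication from right to left is clear.

Suppose $\overline\Gamma$ does not meet $\Psi$. For each fact of $\Psi$ outside $\overline\Gamma$, take its countermodel from Theorem~\ref{thm:main}; there is at least one such fact. Form the disjoint union, identify the roots, and make $R_\Box$ universal. No belief or interaction relation enters a root, so this is again a model, and formulas without $\Box$ keep their values at the other worlds. A fact contains no $\Box$, and is a conjunction of formulas that begin with a modality. It therefore holds at the common root exactly when it held at every original root. So the common root satisfies $\Gamma$, and refutes every fact of $\Psi$ outside $\overline\Gamma$. By monotonicity it refutes $\Psi$.

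For membership in coNP, guess a set $\Gamma$ violating the condition and check it by Corollary~\ref{cor:poly}. For hardness, take a formula in conjunctive normal form with variables $x_1,\dots,x_q$. Let $S$ consist of the segments of the lists $(a,c_i,z)$ for $1\leq i\leq q$. Obtain $\Phi$ by replacing each literal $x_i$ with $\trust1a{c_i}$, and each literal $\neg x_i$ with $\fact a0{c_i}z$. By Theorem~\ref{thm:main}, a set of these facts proves $\trust0az$ exactly when it contains both facts for some $i$. Hence $\Phi\vdash\trust0az$ if and only if no consistent set of literals meets every clause, that is, if and only if the formula is unsatisfiable.
\end{proof}

\begin{example}[Counting authorities]
In the network just used, let $1\leq p,p'\leq q$. Assume that at least $p$ of the facts $\trust1a{c_i}$ hold, and at least $p'$ of the reports $\fact a0{c_i}z$. Then $\trust0az$ follows exactly when any two sets of authorities of sizes $p$ and $p'$ intersect, that is, when $p+p'>q$. The 2-out-of-3 lemma of \cite{VL} is the instance $p=p'=2$, $q=3$.
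\end{example}

For a general network we can determine how many failures are tolerated. Given $F\subseteq\Ag$, let $\Gamma-F$ be obtained by deleting from $\Gamma$ all facts $\fact xkbc$ with $b\in F$ or $c\in F$. The network itself is unchanged, so failed agents still forward messages.

\begin{corollary}
Suppose $a$ hears $z$, and either $n=0$ or $z$ is not deaf. Suppose $a$ has no link $(a,z,k)$ with $k\geq n$. Then
\[
\bigvee\Big\{\bigwedge(\Gamma-F)\ \Big|\ F\subseteq\Ag\setminus\{a,z\},\ |F|\leq f\Big\}\ \vdash\ \trust naz
\]
if and only if $a$ has $f+1$ many $n$-chains from $a$ to $z$, no two of which share an intermediate agent.
\end{corollary}
\begin{proof}
Draw an edge from $b$ to $c$ if $a$ has a link $(b,c,k)$ with $k\geq n+1$, or with $k=n$ and $c=z$. The paths from $a$ to $z$ are those traced by $n$-chains. By Theorem~\ref{thm:main}, the sequent is provable exactly when no set of at most $f$ other vertices meets all these paths. There is no edge from $a$ to $z$. So by Menger's theorem for directed graphs, the least size of such a set equals the greatest number of internally disjoint paths from $a$ to $z$.
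\end{proof}

\section{Conclusions}\label{sec:conclusions}

We close with two remarks on the scope of the criterion.

\subsection{Other Predicates}

All the derivations above hold for arbitrary predicates. A particular predicate may allow more. For example, if $\tP$ is constant, trust of order $0$ coincides with uniform trust of order $0$, and so composes with itself.

The countermodels used distinctness of the tokens in only two places: the base case of Lemma~\ref{lem:low} when $e_{m-1}$ is deaf, and Lemma~\ref{lem:agree} when $m=0$. So if no agent is deaf and $n\geq1$, Theorem~\ref{thm:main} holds for every predicate whose values are tokens. In such networks, equal positive orders fail to compose even when $\tP$ is a constant token.

\subsection{Stronger Logics}

Our countermodels are classical, so adding excluded middle changes none of the results. A hierarchy of agents, or the key ownership axioms of \cite{VL}, would impose inclusions between the relations of different agents, which our models need not satisfy. We have not determined the valid inferences for those extensions, nor for trust assumptions made public with $\Box$.

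\appendix

\section{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We use the route replacement argument of \cite[Lemmas 5 and 7]{VL}.

(1) By closure under segments, there is an $(a,c)$-route through $b$. Use the second closure property to replace its segment from $a$ to $b$, and then its segment from $b$ to $c$, by the given routes.

(2) The relation is irreflexive because routes have no repetitions. Let $b<_ac<_ad$. Then $c\neq a$. Taking segments gives an $(a,c)$-route containing $b$, and a $(c,d)$-route. By (1) they join to an $(a,d)$-route containing $b,c,d$ in this order. So $b<_ad$, and the segment from $b$ to $d$ shows $\N_S(b,c,d)$.

(3) If every step satisfies $x<_ay$, then $b<_ac$ by transitivity. Conversely, let $b<_ac$. The given route is a final segment of a route starting with $a$. This is trivial if $b=a$, and follows from (1) otherwise. That route witnesses $x<_ay$ for every step.

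(4) Take an $(s,y)$-route containing $x$. If $y\neq z$, extend it to an $(s,z)$-route by (1). Since $s<_az$, part (3) shows that the entries of this $(s,z)$-route increase in $<_a$. As $x$ precedes $y$, we get $x<_ay$.
\end{proof}

\end{document}
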